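# A fully nonlinear structural vector autoregressive model identified by latent stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a structural vector autoregression with an unknown, smooth, invertible and non-additive structural function can be identified from the observed series alone when its shocks have persistent stochastic volatility. No auxiliary variable, regime dates or instruments are used. The log volatilities load on an unknown number of latent Gaussian autoregressive factors, and the standardized innovations have an unknown symmetric joint density. Under a variability condition, which is also necessary when that density is analytic, the shocks of two observationally equivalent models are related by a single polynomial map that commutes with the volatilities. For independent innovations from a class containing the normal and Student $t$ distributions, the shocks are then identified up to permutation, sign and scale if and only if no two shocks with normal innovations have proportional volatilities. This is exactly the condition for the linear model. For almost every admissible matrix of factor loadings, the innovations need not be independent or even uncorrelated.

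## 1 Introduction

In a linear structural vector autoregressive (SVAR) model, the shocks can be identified from their statistical properties. One route uses heteroskedasticity (Rigobon, 2003), and it works even when the volatilities are unobserved (Lewis, 2021; Bertsche and Braun, 2022). Its essential requirement is that no two variances move proportionally (see Milunovich, 2026). The other route uses independence and allows at most one Gaussian shock (Comon, 1994; Lanne, Meitz and Saikkonen, 2017). Both routes are attractive because they can be applied with nothing but the modelled series.

Kolesár and Plagborg-Møller (2025) showed that both routes can break down when the shocks enter nonlinearly. Virolainen (2026), building on Morioka, Hälvä and Hyvärinen (2021), responded with a fully nonlinear SVAR whose shocks are identified up to permutation and sign. His result rests on outside information. The researcher must observe an exogenous variable that shifts the shock distributions within a specified exponential family and has no direct effect on the system. The shocks must also be independent given this variable, so it has to capture all of their common volatility. These are heavy demands on a measured uncertainty index, and unmeasured common volatility is a standard objection to independence (Montiel Olea, Plagborg-Møller and Qian, 2022).

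This paper shows that the outside information can be dispensed with. We leave the functional form of the SVAR unknown and give the shocks stochastic volatility of the usual log-normal type (Harvey, Ruiz and Shephard, 1994). The volatilities are latent and may be correlated or common across shocks. Theorem 1 characterizes observational equivalence in this model, and it has three consequences.

1. With independent normal innovations, the shocks are identified if and only if no two volatilities are proportional.
2. Shocks with proportional volatilities are separated by non-Gaussianity. For example, one volatility process common to all shocks, combined with independent Student $t$ innovations, identifies the entire nonlinear model.
3. For almost every admissible loading matrix, even with a single volatility factor, the shocks are identified without independence or orthogonality of the innovations.

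In each case only the order, signs and units of the shocks remain free. There is no conflict with Kolesár and Plagborg-Møller (2025), because we impose an invertible structural function with finitely many lags and exploit the persistence of volatility.

The main difficulty is that the map between two candidate shock vectors may depend arbitrarily on the lags. The lags carry past shocks forward, so past, present and future observations are not independent given the latent volatility. We get around this by considering runs of zero shocks. Symmetry implies that small shocks have only a second-order effect on beliefs about volatility, whereas they have a first-order effect on the lags. We use this fact twice. It shows that the distant past provides complete variation in volatility when the lags are held fixed. It also shows that a run of zero shocks erases the memory of the map between the two candidates, which restores the missing conditional independence.

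The closest earlier results cover other cases. The hidden Markov version of the model of Morioka et al. (2021) has finitely many states and exponential-family shocks, and it leaves componentwise transformations undetermined. Hyvärinen, Sasaki and Turner (2019) and Hälvä et al. (2021) use temporal dependence to separate mutually independent processes that are mixed without lags. Duffy and Mavroeidis (2026) reduce nonlinear to linear identification when current variables, lags and shocks are additively separable. Xu et al. (2026) allow dependent components under linear mixing, with observed domains. Our use of three conditionally independent measurements follows Hu and Schennach (2008) and Hu and Shum (2012). They assume injectivity of certain operators and a normalization of the latent state. We prove the required injectivity for every structural function in our class and need no such normalization.

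Section 2 sets up the model and Section 3 states the results. Section 4 draws the consequences for impulse responses, and Section 5 concludes. All proofs are in the Appendix.

## 2 The model

### 2.1 The nonlinear SVAR model

The observed series $y_t\in\mathbb R^d$ satisfies
$$
y_t=f(\boldsymbol y_{t-1},e_t),\qquad \boldsymbol y_{t-1}=(y_{t-1},\dots,y_{t-p}),\qquad t\ge1, \tag{2.1}
$$
where $e_t\in\mathbb R^d$ collects the structural shocks. The integer $p\geq 1$ is any upper bound on the lag order.

**Assumption 1.** The map $(\boldsymbol y,x)\mapsto(\boldsymbol y,f(\boldsymbol y,x))$ is a $C^\infty$ diffeomorphism of $\mathbb R^{d(p+1)}$. There is a steady state, that is, a vector $\bar{\boldsymbol y}=(\bar y,\dots,\bar y)$ with $f(\bar{\boldsymbol y},0)=\bar y$.

This is the invertibility condition of Virolainen (2026), with more derivatives and a steady state added. The steady state need not be known, unique or stable. Below, all diffeomorphisms are $C^\infty$.

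### 2.2 Assumptions about the shocks

The shocks are generated by
$$
e_t=\sigma(s_t)\varepsilon_t,\qquad \sigma(s)=\operatorname{diag}\big(\exp(c_1's),\dots,\exp(c_d's)\big),\qquad s_t=As_{t-1}+\eta_t. \tag{2.2}
$$
The factors $s_t\in\mathbb R^r$ are unobserved, and their number $r\ge1$ is unknown. Let $C$ be the $d\times r$ matrix with rows $c_i'$. Constant scale factors are absorbed in the innovations $\varepsilon_t$, so shocks $i$ and $j$ have proportional volatilities exactly when $c_i=c_j$.

**Assumption 2.**

(i) The sequences $\varepsilon_t$ and $\eta_t\sim N(0,\Omega)$ are i.i.d., independent of each other and independent of $(\boldsymbol y_0,s_0)$. The matrix $\Omega$ is positive definite.

(ii) The eigenvalues of $A$ have moduli in $(0,1)$. The initial factor $s_0$ has the stationary law $N(0,\Sigma)$ and may depend on $\boldsymbol y_0$. The matrix $[\Sigma C':A\Sigma C':\cdots:A^{r-1}\Sigma C']$ has rank $r$.

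(iii) There is an $s^*\in\mathbb R^r$ with $c_i's^*>0$ for all $i$.

(iv) The density $q$ of $\varepsilon_t$ is positive and $C^\infty$, has bounded derivatives of every order, and satisfies $q(-x)=q(x)$. Its Hessian at zero is negative definite, and $\partial^{2\alpha}q(0)\ne0$ for every multi-index $\alpha$. Each $\log|\varepsilon_{it}|$ has a finite moment generating function near zero.

The rank condition in (ii) excludes redundant factors, and it is automatic when $C$ has rank $r$. Condition (iii) says that some movement in the factors raises every volatility. It is automatic when $C$ has rank $d$, and it holds for a single factor with positive loadings.

Condition (iv) holds for every mixture $\varepsilon_t\mid\Psi\sim N(0,\Psi)$ in which $\|\Psi^{-1}\|$ has all moments and $\|\Psi\|$ has some positive moment. The characteristic function of such a mixture is positive and integrable against every polynomial, so the conditions on the derivatives follow by Fourier inversion. Examples are the normal distribution with any nonsingular covariance matrix, the multivariate $t$ distribution, and independent $t$ distributions.

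A *structure* is a model (2.1)–(2.2), together with a law for its initial values, that satisfies Assumptions 1 and 2. Two structures are *observationally equivalent* if they give the same law to $(\boldsymbol y_0,y_1,y_2,\dots)$. They may have different numbers of factors.

## 3 Identification via latent stochastic volatility

### 3.1 The variability condition

Let $V(x)=-\log\{q(x)/q(0)\}$, and let $\sum_\alpha v_\alpha x^\alpha$ be its Taylor series at zero, which need not converge. Multiplying $x$ by $\sigma(s)$ multiplies $x^\alpha$ by $\exp(\alpha'Cs)$. We collect the terms that respond to the factors in the same way:
$$
V_w(x)=\sum_{\alpha:\;C'\alpha=w}v_\alpha x^\alpha,\qquad w\in\mathbb R^r. \tag{3.1}
$$
Each $V_w$ is a polynomial by Assumption 2(iii).

**Condition V.** There are $w_1,\dots,w_d$ such that the Jacobian determinant of $(V_{w_1},\dots,V_{w_d})$ is not identically zero.

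For independent normal innovations, each nonzero $V_w$ is a weighted sum of squares over a group of shocks with equal loadings. Condition V then says that every group has one member. For i.i.d. Student $t$ innovations and a common volatility, the nonzero $V_w$ are multiples of the power sums $\sum_ix_i^{2k}$, $k\ge1$, and the condition holds.

### 3.2 The identification results

Theorem 1 reduces the ambiguity in the shocks to a finite-dimensional family of polynomial maps. The two corollaries then remove this family, first by independence and then by the loadings alone. Tildes mark the objects of a second structure.

**Theorem 1.** *Let $\mathcal S$ and $\tilde{\mathcal S}$ be observationally equivalent structures, and let $\mathcal S$ satisfy Condition V. After relabelling the shocks of $\tilde{\mathcal S}$, there is a diffeomorphism $\Phi$ of $\mathbb R^d$ with the following properties.*

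*(a) $\tilde f(\boldsymbol y,\Phi(x))=f(\boldsymbol y,x)$ for all $\boldsymbol y$ and $x$. Thus the recovered shocks satisfy $\tilde e_t=\Phi(e_t)$.*

*(b) $\Phi(\sigma(s)x)=\sigma(s)\Phi(x)$ for all $s$ and $x$. Each $\Phi_j$ is a polynomial containing only monomials $x^\alpha$ with $C'\alpha=c_j$.*

*(c) $\tilde\varepsilon_t$ is distributed as $\Phi(\varepsilon_t)$, and the two volatility processes have the same law.*

*If instead Condition V fails and $q$ is real analytic, then $\mathcal S$ is observationally equivalent to a structure for which (a) holds with a non-polynomial $\Phi$.*

The proof is in Appendix A.3. Any diffeomorphism satisfying (b) rewrites the shocks as $\sigma(s_t)\Phi(\varepsilon_t)$, so it does preserve the form (2.2). Such a map can mix shocks with equal loadings linearly. It can be nonlinear only if the loadings satisfy an exact integer relation. For example, $\Phi(x)=(x_1,x_2+x_1^3)$ satisfies (b) when $c_2=3c_1$. These relations are the resonances of Poincaré's normal form theory (see Sternberg, 1957).

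**Corollary 1.** *Restrict attention to structures with mutually independent innovations $\varepsilon_{1t},\dots,\varepsilon_{dt}$. Suppose that each innovation of the true structure is either normal or has a log density with infinitely many nonzero Taylor coefficients at zero. Then the shocks are identified up to permutation, sign and scale if and only if no two normal innovations $\varepsilon_{it}$ and $\varepsilon_{jt}$ have $c_i=c_j$.*

The proof is in Appendix A.4. The hypothesis on the Taylor coefficients holds for every Student $t$ distribution and is not imposed on competing structures. Only the innovations are independent; the shocks may be strongly dependent through their volatilities. When the condition fails, identification is lost through a rotation, which is equally available in a linear SVAR. Within this class of shocks, therefore, *the fully nonlinear model is identified exactly when the linear model is*.

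**Corollary 2.** *Suppose that the loadings $c_1,\dots,c_d$ of the true structure are linearly independent over the rationals. Then the shocks are identified up to permutation, sign and scale among all structures, including those with dependent or correlated innovations.*

The proof is in Appendix A.5. The hypothesis holds whenever $C$ has rank $d$. It also holds for Lebesgue-almost every $C$, for any $r\ge1$.

Persistence cannot be dropped from these results. If $A=0$ and $d\ge2$, the shocks are i.i.d. Any diffeomorphism preserving their distribution then gives an equivalent model, and there are infinitely many nonlinear ones (cf. Hyvärinen and Pajunen, 1999).

## 4 Structural analysis

Under either corollary, fix the order and signs of the shocks, and fix their units by setting $\mathrm E\log|e_{it}|=0$. Theorem 1 then identifies $f$, the density $q$ and the law of the volatility process. In particular, $e_t$ is a known function of $(y_t,\boldsymbol y_{t-1})$. Let $\mathcal F_{t-1}$ denote the observed past. The generalized impulse response function of Koop, Pesaran and Potter (1996),
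$$
\mathrm E[y_{t+h}\mid e_{it}=\delta,\mathcal F_{t-1}]-\mathrm E[y_{t+h}\mid\mathcal F_{t-1}],
$$
is identified whenever the expectations exist. The unit of a shock is the same at every history and for both signs. Comparisons of responses across signs, sizes and states of the economy therefore do not depend on a normalization. As in linear models, attaching economic labels to the shocks requires outside knowledge.

## 5 Conclusion

Persistent stochastic volatility allows both heteroskedasticity and non-Gaussianity to identify a fully nonlinear SVAR, without any observed shifter of the shock distributions.

The result concerns population identification and gives no rate of estimation. It assumes a smooth structural function, symmetric innovations and stationary log-normal volatility, so it excludes kinks, skewness, leverage effects and random-walk volatility. It also does not contain the model of Virolainen (2026), in which an observed variable changes the shapes of the shock distributions as well as their scales.

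## Appendix A Proofs

### A.1 Notation and preliminaries

Call a random vector $\zeta$ *sub-Gaussian* if $\mathrm E\exp(a|\zeta|^2)<\infty$ for some $a>0$. Take two observationally equivalent structures. For almost every value of $\boldsymbol y_0$, they give the same conditional law to $(y_t)_{t\ge1}$, and $s_0$ and $\tilde s_0$ are conditionally sub-Gaussian. We fix such a value and condition on it unless stated otherwise.

**Histories.** A *history* $\omega=(x_1,\dots,x_n)$ is a finite sequence of shock vectors. Juxtaposition denotes concatenation, and $0^k$ is a run of $k$ zero vectors. Let $Y(\boldsymbol y;\xi)$ be the lag vector reached from $\boldsymbol y$ through the shocks $\xi$, and put $Y(\omega)=Y(\boldsymbol y_0;\omega)$.

For $\xi$ of length $p$, Assumption 1 makes $\xi\mapsto Y(\boldsymbol y;\xi)$ a diffeomorphism of $\mathbb R^{dp}$. Hence any lag vector can be *steered* to any other in $p$ periods, by shocks that depend smoothly on both.

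**Test functions.** Call a density on $\mathbb R^r$ *Gaussian-bounded* if it lies between $a_1e^{-b_1|s|^2}$ and $a_2e^{-b_2|s|^2}$ for some positive constants. The sum of a sub-Gaussian vector and an independent nondegenerate normal vector has such a density.

If $\varrho_1$ and $\varrho_2$ are Gaussian-bounded, then $\varrho_1/\varrho_2\in L^{1+\delta}(\varrho_2)$ for small $\delta>0$. By Hölder's inequality, the class
$$
\mathcal U=\Big\{u:\ \int|u|^k\varrho<\infty\ \text{ for all }k\ge1\Big\}
$$
is the same for every Gaussian-bounded $\varrho$. It is closed under sums and products and contains the exponentials of linear functions.

For $u\in\mathcal U$ and a positive definite matrix $S$, the function $a\mapsto\int u\,dN(a,S)$ is a positive analytic factor times an everywhere convergent Laplace transform. It is therefore real analytic, and it vanishes identically only if $u=0$ almost everywhere.

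**Likelihoods.** Put $\tau(s)=\sigma(s)^{-1}$. The density of $e_t$ given $s_t=s$ is $m(x|s)=\det\tau(s)\,q(\tau(s)x)$. For $u\in\mathcal U$ define
$$
L(\omega;u)=\mathrm E\Big[\prod_{t=1}^nm(x_t|s_t)\;u(s_{n+1})\Big],\qquad L(\omega)=L(\omega;1).
$$
Each $x$-derivative of $m(x|s)$ is bounded by a function of the form $ae^{b|s|}$. Hence $L(\cdot\,;u)$ is $C^\infty$. It is also even in each vector $x_t$.

The function $L(\omega)>0$ is the density of $(e_1,\dots,e_n)$, and $\ell(x|\omega)=L(\omega x)/L(\omega)$ is the conditional density of the next shock. The law $\pi_\omega$ of $s_{n+1}$ given the history satisfies $\int u\,d\pi_\omega=L(\omega;u)/L(\omega)$. By the Cauchy–Schwarz inequality, $s_n$ remains sub-Gaussian given the history, so $\pi_\omega$ has a Gaussian-bounded density.

Finally,
$$
L(\omega x;u)=L(\omega;T_xu),\qquad T_xu(s)=m(x|s)\,\mathrm E\,u(As+\eta_1). \tag{A.1}
$$
The operator $T_x$ maps $\mathcal U$ into itself by Jensen's inequality. It is injective because $m>0$, $A$ is invertible and normal smoothing is injective.

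### A.2 Two lemmas

The first lemma says that the past moves the volatility factors in a complete way even when the lags are held fixed.

**Lemma A.1.** *Fix a lag vector $\boldsymbol y$, a possibly empty shock sequence $\xi$, and $u\in\mathcal U$. If $L(\omega\xi;u)=0$ for every history $\omega$ with $Y(\omega)=\boldsymbol y$, then $u=0$ almost everywhere.*

*Proof.* We may take $u$ real. Steer $\bar{\boldsymbol y}$ to $\boldsymbol y$, and use (A.1) to absorb the steering shocks and $\xi$ into $u$. Since each $T_x$ is injective, it suffices to treat the case where $\boldsymbol y=\bar{\boldsymbol y}$ and $\xi$ is empty.

*A run of zeros doubles the order of vanishing.* Say that $u$ has order $N$ if all derivatives of $L(\cdot\,;u)$ of order less than $N$ vanish at every history $\omega$ with $Y(\omega)=\bar{\boldsymbol y}$. By hypothesis $u$ has order 1. We claim that if $u$ has order $N$, then $T_0^pu$ has order $2N$.

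Let $Y(\omega_0)=\bar{\boldsymbol y}$. For $\omega$ near $\omega_0$, let $\beta=\beta(\omega)\in\mathbb R^{dp}$ steer $Y(\omega)$ to $\bar{\boldsymbol y}$. Since $\bar{\boldsymbol y}$ is a steady state, $\beta(\omega_0)=0$, and so $|\beta|=O(|\omega-\omega_0|)$. If $\beta=0$, then $L(\omega0^p;u)=0$.

If $\beta\neq0$, let $\phi(z)$ be the value of $L(\cdot\,;u)$ at the history $\omega$ followed by $z\beta/|\beta|$. This function has a zero of order at least $N$ at $z=|\beta|$. It is even, so it has another at $z=-|\beta|$. The remainder formula for Hermite interpolation gives
$$
|\phi(0)|\le\frac{|\beta|^{2N}}{(2N)!}\sup_{|z|\le|\beta|}|\phi^{(2N)}(z)|,
$$
and the supremum is bounded for $\omega$ near $\omega_0$. Thus $L(\omega;T_0^pu)=O(|\omega-\omega_0|^{2N})$, which proves the claim. It follows that $T_0^{pk}u$ has order $2^k$.

*The vanishing derivatives give zeros of a smoothed version of $u$.* By Assumption 2(ii), there are pairs $(i_\nu,j_\nu)$, $\nu=1,\dots,r$, with $0\le j_\nu<r$, such that the matrix $B$ with columns $-2A^{j_\nu}\Sigma c_{i_\nu}$ is invertible. Let $x_1,\dots,x_p$ steer $\boldsymbol y_0$ to $\bar{\boldsymbol y}$. Continue with zeros to obtain a history of length $n\ge p+r$, and put $T=n+pk+1$.

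Take $\alpha\in\mathbb N_0^r$ with $2|\alpha|<2^k$. At this history, differentiate $L(\cdot\,;T_0^{pk}u)$ exactly $2\alpha_\nu$ times with respect to shock $i_\nu$ at date $n-j_\nu$, for each $\nu$. The even derivatives of $q$ at zero are nonzero, so
$$
\mathrm E\Big[\prod_{t=1}^pm(x_t|s_t)\,e^{Z_n}u(s_T)\Big]=0,\qquad
Z_n=-\sum_{t=p+1}^{T-1}\mathbf 1'Cs_t-2\sum_\nu\alpha_\nu c_{i_\nu}'s_{n-j_\nu}. \tag{A.2}
$$

Given $s_p$, the later factors are jointly normal, with $\operatorname{Cov}(s_T,s_t\mid s_p)=A^{T-t}\Sigma_{t-p}$, where $\Sigma_l=\sum_{j<l}A^j\Omega (A')^j\to\Sigma$. Weighting by $e^{Z_n}$ shifts the conditional mean of $s_T$ by $a_n=\operatorname{Cov}(s_T,Z_n\mid s_p)$. It also reweights $s_p$ by the exponential of a linear function whose coefficients are bounded in $n$.

Hence (A.2) says that $u$ has mean zero under the law of an independent sum $A^{T-p}\zeta_n+N(a_n,\Sigma_{T-p})$, where the $\zeta_n$ are uniformly sub-Gaussian. As $n\to\infty$,
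$$
a_n\to a^*+A^{pk+1}B\alpha,\qquad a^*=-\sum_{j\ge1}A^j\Sigma C'\mathbf 1.
$$
The densities of these laws converge pointwise and have a common Gaussian upper bound. By dominated convergence, the analytic function $\bar u(a)=\int u\,dN(a,\Sigma)$ satisfies
$$
\bar u(a^*+A^{pk+1}B\alpha)=0\qquad\text{whenever }2|\alpha|<2^k. \tag{A.3}
$$

*These zeros force $\bar u=0$.* Choose $\rho<1$ with $\|A^{pk+1}\|=O(\rho^k)$, and fix $N\ge1$. For large $k$, the function $u_k(z)=\bar u(a^*+A^{pk+1}Bz)$ vanishes on the lattice $\{\alpha\in\mathbb N_0^r:|\alpha|\le N\}$. On the ball $|z|\le N$, it differs from its Taylor polynomial of degree $N$ by $O(\rho^{k(N+1)})$. A polynomial of degree at most $N$ is determined linearly by its values on this lattice. Therefore $u_k=O(\rho^{k(N+1)})$ on the unit ball.

The image of the unit ball under $A^{pk+1}B$ contains a centred ball with radius proportional to $\delta^k$, where $\delta=\|A^{-1}\|^{-p}<1$. If $\bar u$ vanished to a finite order $n_0\geq0$ at $a^*$, we would get $\delta^{kn_0}=O(\rho^{k(N+1)})$ as $k\to\infty$. This is false for large $N$. Thus $\bar u$ vanishes identically, and $u=0$ almost everywhere. ∎

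Perturb $s^*$ in Assumption 2(iii) so that $w\mapsto w's^*$ is injective on the countable set $\{C'\alpha\}$. Put $\gamma_i=c_i's^*>0$, so that $\gamma_i=\gamma_j$ only if $c_i=c_j$. Write $V(x)=x'Hx+O(|x|^4)$, with $H$ positive definite. Let $G$ be the group of diffeomorphisms $\varphi$ of $\mathbb R^d$ with $V_w\circ\varphi=V_w$ for all $w$. It contains $-I$.

**Lemma A.2.**

*(a) Let $V^\sharp$ be smooth with $V^\sharp(0)=0$, and define $V_w^\sharp$ as in (3.1). If $V(\tau(s)x)-V^\sharp(\tau(s)v)$ does not depend on $s$, then it is zero, and $V_w(x)=V^\sharp_w(v)$ for all $w$.*

*(b) The only common zero of $V_{2c_1},\dots,V_{2c_d}$ is the origin. Hence every element of $G$ fixes the origin.*

*(c) Under Condition V, the group $G$ is finite, and each element is determined by its derivative at zero.*

*(d) Fix $\boldsymbol y$ and $\xi$. A diffeomorphism that preserves the law $\ell(\cdot|\omega\xi)$ for every $\omega$ with $Y(\omega)=\boldsymbol y$ belongs to $G$.*

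*Proof.* (a) For every $R>0$, Taylor's theorem gives
$$
V(\tau(zs^*)x)=\sum_{w:\;w's^*\le R}e^{-zw's^*}V_w(x)+o(e^{-Rz})\qquad(z\to\infty),
$$
and similarly for $V^\sharp$. The sum has finitely many nonzero terms, and their rates $w's^*$ are distinct and positive. The claim follows by comparing coefficients.

(b) Let $x\ne0$, and let $i$ minimize $\gamma_i$ among the indices with $x_i\ne0$. Consider a monomial with $|\alpha|\ge2$ and $C'\alpha=2c_i$. It can be nonzero at $x$ only if it is quadratic in the coordinates of $I=\{j:c_j=c_i\}$. Thus $V_{2c_i}(x)=x_I'H_{II}x_I>0$.

(c) Let $P=(V_{w_1},\dots,V_{w_d})$ be as in Condition V. We first show that an element $\varphi\in G$ which is the identity on a nonempty open set is the identity everywhere. We have
$$
0=P(\varphi(x))-P(x)=N(x)(\varphi(x)-x),\qquad N(x)=\int_0^1DP\big(x+z(\varphi(x)-x)\big)\,dz.
$$
Let $x_1$ lie in the closure of the interior of the fixed set of $\varphi$. At $x_1$, the function $\det N$ has the same Taylor series as the nonzero polynomial $\det DP$. Some derivative of $\det N$ is therefore nonzero throughout a neighbourhood of $x_1$. Hence $\det N\ne0$ on a dense subset of that neighbourhood, and $\varphi$ is the identity there. The interior of the fixed set is thus closed, so it is all of $\mathbb R^d$.

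The range of $P$ has nonempty interior. By Sard's theorem, there is an $x_0$ for which $P(x_0)$ is a regular value. Its fibre is a discrete real algebraic set and hence finite. An element of $G$ that fixes $x_0$ is the identity near $x_0$, because $P$ is locally injective there. So $\varphi\mapsto\varphi(x_0)$ maps $G$ injectively into this fibre, and $G$ is finite.

Finally, suppose that $D\varphi(0)=I$ and that $\varphi$ has order $n$. We use Bochner's averaging argument. The map $h=\sum_{k<n}\varphi^k$, where the powers are iterates, satisfies $h\circ\varphi=h$ and $Dh(0)=nI$. Hence $\varphi$ is the identity near zero, and so everywhere.

(d) Fix $x$ and let $u(s)=m(\varphi(x)|s)|\det D\varphi(x)|-m(x|s)$. By Lemma A.1 and continuity, $u$ vanishes identically. Thus $V(\tau(s)x)-V(\tau(s)\varphi(x))$ does not depend on $s$, and (a) applies. ∎

We use part (c) repeatedly in the following form:

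> (R) If $\varphi_z\in G$ for all $z$ in a Euclidean space, $D\varphi_z(0)$ is continuous in $z$, and one $\varphi_z$ is the identity, then all of them are.

### A.3 Proof of Theorem 1

The proof has six steps. Steps 1 and 2 show that the map between the two sets of shocks is odd and does not depend on the signs of past shock vectors. Step 3 deduces that a run of zero shocks resets this map. Step 4 uses the reset to match the latent volatilities of the two structures. Step 5 obtains (a)–(c), and Step 6 proves necessity.

Define the diffeomorphism $\Phi_{\boldsymbol y}$ by $\tilde f(\boldsymbol y,\Phi_{\boldsymbol y}(x))=f(\boldsymbol y,x)$, and put $J_{\boldsymbol y}=|\det D\Phi_{\boldsymbol y}|$. Both are jointly smooth in $(\boldsymbol y,x)$. Each history $\omega$ corresponds to a history $\tilde\omega$ of the second structure that produces the same observations. The two laws agree and their densities are continuous. Hence, for *every* $\omega$ and $x$,
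$$
\ell(x|\omega)=\tilde\ell(\Phi_{\boldsymbol y}(x)|\tilde\omega)\,J_{\boldsymbol y}(x),\qquad \boldsymbol y=Y(\omega). \tag{A.4}
$$

**Step 1. Each $\Phi_{\boldsymbol y}$ is odd.** The density $\tilde\ell(\cdot|\tilde\omega)$ is even. By (A.4), the map $\varphi(x)=\Phi_{\boldsymbol y}^{-1}(-\Phi_{\boldsymbol y}(x))$ preserves $\ell(\cdot|\omega)$ whenever $Y(\omega)=\boldsymbol y$. Lemma A.2(d) gives $\varphi\in G$. Then $\varphi(0)=0$, which means that $\Phi_{\boldsymbol y}(0)=0$. Hence $D\varphi(0)=-I$, and $\varphi=-I$ by Lemma A.2(c).

**Step 2. The signs of past shock vectors do not matter.** Let $\xi=(x_1,\dots,x_n)$ and $\xi^\iota=(\iota_1x_1,\dots,\iota_nx_n)$, where $\iota_t\in\{-1,1\}$. We claim that
$$
\Phi_{Y(\boldsymbol y;\xi)}=\Phi_{Y(\boldsymbol y;\xi^\iota)}. \tag{A.5}
$$
This is trivial for $n=0$. Suppose that it holds for all shorter sequences. By Step 1, the second structure's shocks along $\xi$ and $\xi^\iota$ then differ only by the signs $\iota_t$. Both $L$ and $\tilde L$ are even in each shock vector. So whenever $Y(\omega)=\boldsymbol y$, the two maps in (A.5) carry $\ell(\cdot|\omega\xi)=\ell(\cdot|\omega\xi^\iota)$ to the same law.

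By Lemma A.2(d), $\Phi_{Y(\boldsymbol y;\xi^\iota)}^{-1}\circ\Phi_{Y(\boldsymbol y;\xi)}$ belongs to $G$. It is the identity at $\xi=0$, so (R) gives (A.5).

**Step 3. A run of $p$ zeros resets the map.** Fix a sequence $\xi$ and a vector $x$, and set $F(\boldsymbol v)=\Phi_{Y(\boldsymbol v;\xi)}(x)$. By (A.5), the function $\beta\mapsto F(Y(\boldsymbol y;\beta))$ is even on $\mathbb R^{dp}$, so its derivative at zero vanishes. Since $\beta\mapsto Y(\boldsymbol y;\beta)$ is a diffeomorphism, $DF$ vanishes at $Y(\boldsymbol y;0^p)$.

This holds for every $\boldsymbol y$. By the chain rule, $F(Y(\boldsymbol y;0^p))$ is constant in $\boldsymbol y$, and its value is $F(\bar{\boldsymbol y})$. That is,
$$
\Phi_{Y(\boldsymbol y;0^p\xi)}=\Phi_{Y(\bar{\boldsymbol y};\xi)}\qquad\text{for all }\boldsymbol y\text{ and }\xi.
$$
Let $\tilde r$ be the number of factors in the second structure. After $p$ zeros, the next $\tilde r$ shock vectors $\xi$ correspond to $\bar\Phi(\xi)$ in the second structure, where $\bar\Phi$ is one fixed diffeomorphism of $\mathbb R^{d\tilde r}$.

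**Step 4. Matching the latent volatilities.** Fix $\boldsymbol y$, and let $\omega$ be any history with $Y(\omega)=\boldsymbol y$. Multiplying (A.4) along the continuation $x\,0^p\xi$ gives
$$
\frac{L(\omega\,x\,0^p\xi)}{L(\omega)}
=\kappa(x)J_{\boldsymbol y}(x)\,|\det D\bar\Phi(\xi)|\;
\frac{\tilde L\big(\tilde\omega\;\Phi_{\boldsymbol y}(x)\;0^p\;\bar\Phi(\xi)\big)}{\tilde L(\tilde\omega)}. \tag{A.6}
$$
Here $\kappa(x)>0$ is the product of the Jacobians at the $p$ zero shocks. It is smooth and depends only on $\boldsymbol y$ and $x$.

*Choice of test functions.* Since $\tilde A$ is invertible, the Cayley–Hamilton theorem gives real numbers $a_l$ with $\sum_{l=1}^{\tilde r}a_l\tilde A^{p+l}=I$. For $\theta\in\mathbb R^d$ and $\mathrm i=\sqrt{-1}$, write
$$
|v|^{\mathrm i\theta}=\prod_{j=1}^d|v_j|^{\mathrm i\theta_j},\qquad
\chi_\theta(v^1,\dots,v^{\tilde r})=\prod_{l}|v^l|^{\mathrm ia_l\theta},\qquad
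M^O(\theta)=\mathrm E\big[|\tilde\varepsilon_t|^{\mathrm i\theta}1\{\tilde\varepsilon_t\in O\}\big].
$$
The set $O$ is an open orthant or $\mathbb R^d$, and we omit the superscript in the latter case. Let $\Theta$ be an open ball centred at zero on which $M(\theta)$ and all $M(a_l\theta)$ are nonzero.

The factors of the second structure follow a linear Gaussian recursion. Hence, for $\theta\in\Theta$,
$$
\mathrm E\Big[\prod_{t=1}^p\tilde m(0|\tilde s_t)\;\chi_\theta(\tilde e_{p+1},\dots,\tilde e_{p+\tilde r})\,\Big|\,\tilde s_0=\tilde s\Big]
=k_\theta\exp(b'\tilde s+\mathrm i\theta'\tilde C\tilde s),
$$
where $b'=-\sum_{t=1}^p\mathbf 1'\tilde C\tilde A^t$, $k_\theta\ne0$ and $k_0>0$. For the first structure define
$$
\Xi_\theta(s)=k_\theta^{-1}\,\mathrm E\Big[\prod_{t=1}^pm(0|s_t)\;\chi_\theta\big(\bar\Phi(e_{p+1},\dots,e_{p+\tilde r})\big)\,\Big|\,s_0=s\Big].
$$
This function depends on neither $\boldsymbol y$ nor $x$, which is the purpose of Step 3. Moreover, $\Xi_0$ is the exponential of an affine function, and $|\Xi_\theta|\le|k_0/k_\theta|\,\Xi_0$.

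Multiply (A.6) by $\chi_\theta(\bar\Phi(\xi))$ and integrate over $\xi$. This gives
$$
\frac1{\kappa(x)}\int m(x|s)\,\Xi_\theta(s)\,d\pi_\omega(s)
=J_{\boldsymbol y}(x)\int\tilde m(\Phi_{\boldsymbol y}(x)|\tilde s)\,e^{b'\tilde s+\mathrm i\theta'\tilde C\tilde s}\,d\tilde\pi_{\tilde\omega}(\tilde s). \tag{A.7}
$$

*Integrability.* Define
$$
Q^O_\vartheta(s)=\int\kappa(x)^{-1}m(x|s)\,|\Phi_{\boldsymbol y}(x)|^{\mathrm i\vartheta}\,1\{\Phi_{\boldsymbol y}(x)\in O\}\,dx,
$$
so that $|Q^O_\vartheta|\le Q_0$. We check that $Q_0\in\mathcal U$. Fix one $\omega$ with $Y(\omega)=\boldsymbol y$, of length $n$. Divide (A.7) at $\theta=0$ by (A.4), and apply Jensen's inequality:
$$
\frac1{\kappa(x)}
=\frac{\mathrm E[e^{b'\tilde s_{n+1}}\mid\tilde\omega,\Phi_{\boldsymbol y}(x)]}{\mathrm E[\Xi_0(s_{n+1})\mid\omega,x]}
\le\mathrm E[e^{b'\tilde s_{n+1}}\mid\tilde\omega,\Phi_{\boldsymbol y}(x)]\;\mathrm E[\Xi_0(s_{n+1})^{-1}\mid\omega,x].
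$$
If $x$ has density $\ell(\cdot|\omega)$, then $\Phi_{\boldsymbol y}(x)$ has density $\tilde\ell(\cdot|\tilde\omega)$. Each factor on the right is then a conditional expectation of a variable with all moments. Thus $1/\kappa$ has all moments under $\ell(\cdot|\omega)$. Its conditional expectation given $s_{n+1}$ is $Q_0$, which therefore has all moments under $\pi_\omega$. Hence $Q_0\in\mathcal U$.

*A multiplicative equation.* Integrate (A.7) against $|\Phi_{\boldsymbol y}(x)|^{\mathrm i\vartheta}1\{\Phi_{\boldsymbol y}(x)\in O\}$ to obtain
$$
\int Q^O_\vartheta\,\Xi_\theta\,d\pi_\omega
=M^O(\vartheta)\int e^{b'\tilde s+\mathrm i(\theta+\vartheta)'\tilde C\tilde s}\,d\tilde\pi_{\tilde\omega}(\tilde s). \tag{A.8}
$$
Let $\theta$, $\vartheta$ and $\theta+\vartheta$ lie in $\Theta$. Applying (A.8) with $(\theta+\vartheta,0,\mathbb R^d)$ in place of $(\theta,\vartheta,O)$ shows that the last integral equals $\int Q_0\,\Xi_{\theta+\vartheta}\,d\pi_\omega$. This holds for every $\omega$ with $Y(\omega)=\boldsymbol y$, so Lemma A.1 gives
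$$
Q^O_\vartheta\,\Xi_\theta=M^O(\vartheta)\,Q_0\,\Xi_{\theta+\vartheta}\qquad\text{for almost every }s. \tag{A.9}
$$

We solve (A.9) in the manner of Kotlarski (1967). Put $X_\vartheta=Q_\vartheta/(M(\vartheta)Q_0)$. Taking $\theta=0$ in (A.9) gives $X_\vartheta=\Xi_\vartheta/\Xi_0$, and the general case then gives $X_\vartheta X_\theta=X_{\theta+\vartheta}$. Outside one null set of values of $s$, these identities hold for all rational frequencies. Since $X_\vartheta(s)$ is continuous in $\vartheta$, the multiplicative identity extends to all frequencies under consideration.

We also have $X_0=1$ and $X_{-\vartheta}=\overline{X_\vartheta}$, so $|X_\vartheta|=1$. It follows that
$$
X_\vartheta(s)=\exp(\mathrm i\vartheta'\psi(s)),\qquad \vartheta\in\Theta,
$$
for a measurable function $\psi$ with values in $\mathbb R^d$. Up to null sets, $\psi$ does not depend on $\boldsymbol y$, because $\Xi_\vartheta/\Xi_0$ does not.

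*Consequences.* We use the following standard fact. If a finite measure has a moment generating function near zero, then no other finite measure has the same Fourier transform near zero.

By (A.9) and continuity in $\vartheta$, we have $Q^O_\vartheta/Q_0=M^O(\vartheta)e^{\mathrm i\vartheta'\psi}$ on $\Theta$ for almost every $s$. Apply the fact to the logarithms of the absolute coordinates, one orthant at a time. If $x$ has density $m(x|s)/(\kappa(x)Q_0(s))$, we find that $\Phi_{\boldsymbol y}(x)$ is distributed as $\hat\tau(s)^{-1}\tilde\varepsilon_t$, where $\hat\tau(s)=\operatorname{diag}(e^{-\psi_j(s)})$.

Equate the two continuous densities, take logarithms, and subtract the values at $x=0$. For almost every $s$ and all $x$,
$$
V(\tau(s)x)=\tilde V\big(\hat\tau(s)\Phi_{\boldsymbol y}(x)\big)+K_{\boldsymbol y}(x), \tag{A.10}
$$
where $K_{\boldsymbol y}$ is smooth and does not depend on $s$.

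Apply the same fact to (A.8) with $\vartheta=0$ and $O=\mathbb R^d$. It shows that the image of $Q_0\Xi_0\,d\pi_\omega$ under $\psi$ equals the image of $e^{b'\tilde s}\,d\tilde\pi_{\tilde\omega}$ under $\tilde C$. Both underlying measures have positive densities. By Assumption 2(iii) for the second structure,
$$
\{s:\|\hat\tau(s)\|<\delta\}\ \text{ has positive Lebesgue measure for every }\delta>0. \tag{A.11}
$$

**Step 5. The map is constant in the lags and commutes with the volatilities.** Fix one $\boldsymbol y$ and put $D=D\Phi_{\boldsymbol y}(0)$. The quadratic terms of (A.10) give
$$
\tau(s)H\tau(s)=D'\hat\tau(s)\tilde H\hat\tau(s)D+K_2
$$
for almost every $s$, where $K_2$ is a constant symmetric matrix. Letting $\tau(s)\to0$ shows that $K_2$ is negative semidefinite. Letting $\hat\tau(s)\to0$, as (A.11) allows, shows that it is positive semidefinite. So $K_2=0$.

Let $E=D^{-1}$ have columns $E_j$ and entries $E_{ij}$. Taking diagonal entries and determinants in $\hat\tau\tilde H\hat\tau=E'\tau H\tau E$ gives
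$$
\tilde H_{jj}\,\hat\tau_j^2=E_j'\tau H\tau E_j,\qquad \prod_j\hat\tau_j=\text{const}\cdot\prod_i\tau_i. \tag{A.12}
$$
Since $E$ is invertible, we can relabel the second structure's shocks so that every $E_{jj}\ne0$. Because $H$ is positive definite, $\hat\tau_j/\tau_i$ is bounded away from zero whenever $E_{ij}\ne0$. The ratios $\hat\tau_j/\tau_j$ are thus bounded away from zero and have a constant product, so they are also bounded above.

If $E_{ij}\ne0$, it follows that $\tau_i/\tau_j=\exp((c_j-c_i)'s)$ is essentially bounded, which forces $c_i=c_j$. The first equation in (A.12) now gives $\hat\tau(s)=\Lambda\tau(s)$ for a constant positive diagonal matrix $\Lambda$.

Since $\hat\tau$ does not depend on $\boldsymbol y$, we may substitute this into (A.10) for every $\boldsymbol y$. The resulting identity holds for all $s$ by continuity. With $V^\sharp(v)=\tilde V(\Lambda v)$, Lemma A.2(a) yields
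$$
K_{\boldsymbol y}=0,\qquad V_w=V^\sharp_w\circ\Phi_{\boldsymbol y}\quad\text{for all }w\text{ and }\boldsymbol y. \tag{A.13}
$$
Hence $\Phi_{\bar{\boldsymbol y}}^{-1}\circ\Phi_{\boldsymbol y}\in G$. By (R), $\Phi_{\boldsymbol y}=\Phi$ does not depend on $\boldsymbol y$. This proves (a).

Both $V_w$ and $V^\sharp_w$ are multiplied by $e^{-w's}$ when their argument is multiplied by $\tau(s)$. Together with (A.13), this shows that $\tau(s)^{-1}\circ\Phi^{-1}\circ\tau(s)\circ\Phi\in G$. By (R), this map is the identity, so $\Phi$ commutes with every $\tau(s)$. Differentiating the commutation relation gives
$$
\partial^\alpha\Phi_j(x)=\exp\big((c_j-C'\alpha)'s\big)\,(\partial^\alpha\Phi_j)(\tau(s)x).
$$
Take $s=zs^*$ and let $z\to\infty$. We get $\partial^\alpha\Phi_j\equiv0$ whenever $\alpha'\gamma>\gamma_j$, so $\Phi_j$ is a polynomial. Taking $x=0$ shows that its coefficients vanish unless $C'\alpha=c_j$. This proves (b).

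The commutation relation also gives $\det D\Phi(x)=\det D\Phi(\tau(s)x)$, so $\det D\Phi$ is constant. From (A.10) at $s=0$ we have $V=V^\sharp\circ\Phi$. Therefore $\Lambda\Phi(\varepsilon_t)$ is distributed as $\tilde\varepsilon_t$.

Now drop the conditioning on $\boldsymbol y_0$. By (a), (b) and observational equivalence, the processes $\sigma(s_t)\Phi(\varepsilon_t)$ and $\tilde\sigma(\tilde s_t)\tilde\varepsilon_t$ have the same law. Take logarithms of their absolute coordinates. Both log volatility processes have mean zero, so comparing means gives $\Lambda=I$. The innovation terms then cancel from the joint characteristic functions near zero. The two Gaussian log volatility processes therefore have the same law. This proves (c).

**Step 6. Necessity of Condition V.** Suppose that $q$ is analytic and that the gradients of the $V_w$ have maximal rank $k<d$. Choose $P_1,\dots,P_k$ among the $V_w$ that attain this rank. Add coordinate functions $P_{k+1},\dots,P_{d-1}$ so that the $d-1$ gradients are independent at some point. Define the vector field $Z$ by
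$$
Z\cdot\nabla h=\det D(P_1,\dots,P_{d-1},h).
$$
This field is polynomial and nonzero. It is divergence-free because it is a row of the cofactor matrix of a Jacobian. It annihilates every $V_w$, by the maximality of $k$. The analytic function $Z\cdot\nabla[V(\tau(s)\,\cdot)]$ thus has zero Taylor series at the origin, so it vanishes for every $s$.

Let $W=\sum_iV_{2c_i}^2$. By Lemma A.2(b), $W$ is positive on the unit sphere. It also satisfies $W(\sigma(zs^*)x)\ge e^{4z\min_i\gamma_i}W(x)$ for $z\ge0$. Hence $W(x)\to\infty$ as $|x|\to\infty$.

Choose a smooth compactly supported function $\phi$ for which $\phi(W)Z$ is not identically zero. This field has compact support, and it is divergence-free because $Z\cdot\nabla W=0$. For a small nonzero time, its flow $\varphi$ is not the identity but equals the identity outside a compact set. The flow preserves Lebesgue measure and each $V(\tau(s)\,\cdot)$, so it preserves each law $m(\cdot|s)$.

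Replacing $f(\boldsymbol y,x)$ by $f(\boldsymbol y,\varphi^{-1}(x))$ therefore gives an observationally equivalent structure. Its map $\Phi=\varphi$ is not a polynomial. ∎

### A.4 Proof of Corollary 1

Suppose that two normal innovations have equal loadings. Standardize them, rotate them by 45 degrees, and restore their units. This linear map preserves $q$ and commutes with every $\sigma(s)$. It gives an equivalent structure whose shocks mix the original ones, so identification fails.

Conversely, suppose that the normal innovations have distinct loadings.

**Step 1. Condition V holds.** By independence, $V$ has Taylor series $\sum_{i,k}v_{ik}x_i^k$. For each normal innovation put $w_i=2c_i$; these vectors are distinct. For each remaining $i$ in turn, choose $k$ with $v_{ik}\ne0$ such that $w_i=kc_i$ differs from all earlier choices. This is possible because $c_i\ne0$ and infinitely many $v_{ik}$ are nonzero.

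The derivative $\partial_jV_{w_i}$ equals $kv_{jk}x_j^{k-1}$ if $w_i=kc_j$ for a positive integer $k$, and it is zero otherwise. Within a column of the Jacobian, the nonzero entries therefore have distinct exponents. Different permutations with nonzero contributions to the determinant thus contribute different monomials. The identity permutation contributes a nonzero one, so Condition V holds and Theorem 1 applies.

**Step 2. The map $\Phi$ is linear.** Partition the shocks into blocks with equal loadings, ordered by increasing $\gamma_i$. By Theorem 1(b), each block $I$ satisfies
$$
\Phi_I(x)=D_Ix_I+P_I(x_{<I}),
$$
where $P_I$ is a polynomial in the earlier blocks with $P_I(0)=0$. Each $D_I$ is invertible because $D\Phi$ is invertible and block triangular. The earlier blocks of $\Phi(\varepsilon_t)$ thus carry the same information as the earlier blocks of $\varepsilon_t$.

By Theorem 1(c), $\Phi(\varepsilon_t)$ has independent coordinates. So $\Phi_I(\varepsilon_t)$ is independent of the earlier blocks of $\varepsilon_t$. Its conditional law given those blocks is a fixed law shifted by $P_I$. Hence $P_I$ is constant, and therefore zero.

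**Step 3. Each $D_I$ is a scaled permutation.** We use a consequence of the Darmois–Skitovich theorem (Comon, 1994; Eriksson and Koivunen, 2004). Suppose that a random vector has independent nondegenerate coordinates, at most one of them normal, and that an invertible matrix maps it to a vector with independent coordinates. Then the matrix has exactly one nonzero entry in each row and column. Each block contains at most one normal innovation, so this applies to every $D_I$. ∎

### A.5 Proof of Corollary 2

Under rational independence, the map $\alpha\mapsto C'\alpha$ is injective on multi-indices. Hence $V_{2c_i}(x)=H_{ii}x_i^2$ with $H_{ii}>0$, and Condition V holds. For the same reason, the only monomial permitted in $\Phi_j$ by Theorem 1(b) is $x_j$. Thus $\Phi$ is an invertible diagonal linear map. ∎
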